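# Primal convergence from dual subgradient methods without constraint qualifications: a sharp step length condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Gustavsson, Patriksson and Strömberg proved that weighted averages of the subproblem solutions in a dual subgradient method approach the solution set of a convex program over a compact convex set. Their theorem requires Slater's condition and a convergent dual sequence. We remove both requirements, for a larger class of convexity weights, when the step lengths are $O(t^{-1/2})$. The program need not have a Lagrange multiplier, or even a feasible point; in the latter case the averages approach the best points of least infeasibility. The step length condition is sharp: for every nonincreasing divergent series rule which violates it, convergence fails on a feasible program with four relaxed constraints, with weights admitted by the earlier theorem. For power step lengths of order $t^{-\kappa}$, $0<\kappa\le1$, and weights whose ratios to the step lengths are nondecreasing, we also determine exactly which weights yield convergence on all such programs.

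## 1 Introduction and motivation

A subgradient method applied to a Lagrangian dual problem produces a primal point in every iteration. These points need not approach the primal solution set, and so one forms convex combinations of them, known as an *ergodic sequence*. The usual convergence proofs divide a displacement of the dual iterates by a sum of step lengths, and they rely on the dual iterates being bounded. When no Lagrange multiplier exists, boundedness is lost. This paper determines what then remains true.

Primal convergence for linear programs is due to Shor [17] and Larsson and Liu [8] for particular weights, and to Sherali and Choi [16] for a general class of weights; see also Anstreicher and Wolsey [2]. Larsson et al. [9] treat two rules for convex programs. Our starting point is the main theorem of Gustavsson et al. [7, Theorem 1], which covers the class of [16] for convex programs under Slater's condition and dual convergence. Nedić and Ozdaglar [10] give error bounds for constant step lengths under Slater's condition. Neely [11,12] dispenses with Slater's condition for the plain mean and constant step lengths, up to an objective error proportional to the step length.

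For infeasible programs, the closest work is that of Önnheim et al. [13]. Their ergodic sequence approaches the set of least infeasibility, and for *linear* programs it approaches the minimizers of the objective over this set. Augmented Lagrangian methods are known to solve this *closest feasible program*; see Chiche and Gilbert [5], Dai and Zhang [6], and Andrews et al. [1]. Those methods take proximal dual steps, at the price of a subproblem that is no longer separable. Sakabe [14] studies the corresponding least-norm problem for gradient methods on smooth functions.

We consider convex programs over a compact convex set. Let $\alpha_t$ denote the step lengths and $A_t=\sum_{s<t}\alpha_s$. We prove three theorems.

- If $\alpha_t=O(t^{-1/2})$, then all the weights of [7], and more, yield convergence to the solution set of the closest feasible program. Nothing is assumed about feasibility, multipliers or the dual iterates, and the subproblems may be solved with errors $O(t^{-1/2})$. A second case of the same theorem contains [7, Theorem 1] (Theorem 1).
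- Among nonincreasing step lengths with $\alpha_t\to0$ and $A_t\to\infty$, the condition $\alpha_t=O(t^{-1/2})$ is necessary for this conclusion, even for feasible programs and exact subproblem solutions (Theorem 2).
- For power step lengths, exact subproblem solutions, and weights with the monotonicity property used in [7], convergence holds on every program if and only if the last $o(A_t)$ subproblem solutions carry vanishing total weight (Theorem 3).

Section 2 fixes the setting. Section 3 contains the convergence theorem. Section 4 constructs the counterexamples, derives the two characterizations, and compares them with earlier results. Section 5 lists open questions.

## 2 Background

Let $f,h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ be convex, and let $X\subset\mathbb R^n$ be nonempty, convex and compact. Throughout, a *program* is a problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)\le0,\quad x\in X,\tag{1}$$

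with such data. It may be infeasible. Norms are Euclidean, $[\cdot]_+$ is the componentwise positive part, and $G:=\max_{x\in X}\|h(x)\|$. The dual function

$$\theta(u):=\min_{x\in X}\{f(x)+u^Th(x)\}\tag{2}$$

is concave and $G$-Lipschitz.

The set $H:=h(X)+\mathbb R^m_+$ is closed and convex. Its element $v$ of least norm satisfies

$$v^T(y-v)\ge0,\qquad y\in H.\tag{3}$$

The element of least norm in $h(x)+\mathbb R^m_+$ is $[h(x)]_+$. Hence $v\ge0$, and $\{x\in X\mid h(x)\le v\}$ is the set of minimizers of $\|[h(x)]_+\|$ over $X$. The closest feasible program is

$$f^*:=\min\{f(x)\mid h(x)\le v,\ x\in X\}.\tag{4}$$

Its solution set $X^*$ is nonempty, convex and compact. If (1) is feasible, then $v=0$ and $X^*$ is the solution set of (1). Inserting a point of $X^*$ in (2) gives

$$\theta(u)\le f^*+u^Tv,\qquad u\in\mathbb R^m_+.\tag{5}$$

**Lemma 1** (asymptotically feasible sequences) *Let $\{y^j\}\subset X$ satisfy $\limsup_j h(y^j)\le v$. Then $\liminf_j f(y^j)\ge f^*$. If also $\limsup_j f(y^j)\le f^*$, then $\operatorname{dist}(y^j,X^*)\to0$.*

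*Proof* Every accumulation point is feasible in (4). Both claims follow from the compactness of $X$ and the continuity of $f$. □

### 2.1 Subgradient optimization

Given step lengths $\alpha_t>0$ and tolerances $\delta_t\ge0$, a *run* of the method starts at any $u^0\in\mathbb R^m_+$ and satisfies

$$x^t\in X,\qquad f(x^t)+(u^t)^Th(x^t)\le\theta(u^t)+\delta_t,\qquad u^{t+1}=[u^t+\alpha_th(x^t)]_+.\tag{6}$$

The run is *exact* if $\delta_t=0$ for all $t$. We put $A_t:=\sum_{s=0}^{t-1}\alpha_s$ and

$$\varepsilon_t:=\delta_t+2G\|u^{t+1}-u^t\|\le\delta_t+2G^2\alpha_t.\tag{7}$$

As is customary (see, e.g., [4]), we regard $A_t$ as elapsed time. For $\tau\in[A_s,A_{s+1})$, let

$$x(\tau):=x^s,\quad \varepsilon(\tau):=\varepsilon_s,\quad d(\tau):=\frac{u^{s+1}-u^s}{\alpha_s},\quad u(\tau):=u^s+(\tau-A_s)d(\tau).$$

**Lemma 2** (the interpolated run) *For all such $\tau$ and all $y\in\mathbb R^m_+$, we have $h(x(\tau))\le d(\tau)$ and*

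$$f(x(\tau))+u(\tau)^Td(\tau)\le\theta(u(\tau))+\varepsilon(\tau),\tag{8a}$$

$$\theta(y)\le\theta(u(\tau))+d(\tau)^T(y-u(\tau))+\varepsilon(\tau).\tag{8b}$$

*Proof* Let $\tau\in[A_s,A_{s+1})$. The vector $g:=d(\tau)-h(x^s)=[-u^s/\alpha_s-h(x^s)]_+$ satisfies $g\ge0$, $\|g\|\le G$ and $g^Tu^{s+1}=0$. Hence $u(\tau)^Tg\le G\|u(\tau)-u^{s+1}\|$. By (6) and the Lipschitz continuity of $\theta$,

$$f(x^s)+u(\tau)^Th(x^s)\le\theta(u(\tau))+\delta_s+2G\|u(\tau)-u^s\|.$$

Adding the last two inequalities gives (8a). Since $\theta(y)\le f(x(\tau))+y^Td(\tau)$, (8b) follows. □

## 3 Ergodic primal convergence

The ergodic sequence is

$$\bar x^t:=\sum_{s=0}^{t-1}\mu^t_sx^s,\qquad \mu_s^t\ge0,\qquad\sum_{s=0}^{t-1}\mu^t_s=1.\tag{9}$$

With $\gamma^t_s:=\mu^t_s/\alpha_s$, the conditions imposed in [7,16] are the following.

- **A1:** $\gamma^t_s\ge\gamma^t_{s-1}$ for $1\le s<t$.
- **A2:** $\max_{1\le s<t}(\gamma^t_s-\gamma^t_{s-1})\to0$ as $t\to\infty$.
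- **A3:** $\gamma^t_0\to0$ as $t\to\infty$, and $\sup_t\gamma^t_{t-1}<\infty$.

Theorem 1 of [7] concerns exact runs. It states that if $h(x)<0$ for some $x\in X$, if $\{u^t\}$ converges, and if A1–A3 hold, then the dual limit is optimal and $\operatorname{dist}(\bar x^t,X^*)\to0$. We need less from the weights.

**Assumption 1** (weights of bounded variation)

- **W1:** $\mu^t_s\to0$ as $t\to\infty$, for each fixed $s$.
- **W2:** For some $\Gamma<\infty$, $\ \gamma^t_0+\sum_{s=1}^{t-1}[\gamma^t_s-\gamma^t_{s-1}]_+\le\Gamma$ for all $t$.

Conditions A2 and A3 imply W1, while A1 and A3 imply W2.

*Remark 1* Assumption 1 forces $A_t\to\infty$. Indeed, $\gamma^t_s\le\Gamma$, so $1\le\sum_{s<N}\mu^t_s+\Gamma\sum_{s\ge N}\alpha_s$ for $t\ge N$. By W1, every tail of $\sum_s\alpha_s$ is therefore at least $1/\Gamma$. □

We call an interval $[a,b)$, $0\le a<b$, a *window*, and define its average by

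$$\bar x(a,b):=\frac1{b-a}\int_a^bx(\tau)\,d\tau.$$

**Lemma 3** (decomposition into windows) *Each $\bar x^t$ is a finite convex combination $\sum_l\nu_l\,\bar x(a_l,b_l)$, with $a_l,b_l\in\{A_0,\dots,A_t\}$, such that:*

1. *the windows contained in $[A_i,A_j)$ have total weight at most $\sum_{s=i}^{j-1}\mu^t_s$;*
2. *under W2, $\sum_l\nu_l/(b_l-a_l)\le\Gamma$;*
3. *under A1, $b_l=A_t$ for all $l$.*

*Proof* Let $\gamma(\tau):=\gamma^t_s$ on $[A_s,A_{s+1})$, $s<t$. Then $\int\gamma=1$ and $\bar x^t=\int\gamma(\tau)x(\tau)\,d\tau$. Let $c_1<\dots<c_N$ be the positive values of $\gamma$, and let $c_0:=0$. To each maximal interval $[a_l,b_l)$ of $\{\gamma\ge c_i\}$, assign the weight $\nu_l:=(c_i-c_{i-1})(b_l-a_l)$. Then

$$\gamma=\sum_l\frac{\nu_l}{b_l-a_l}\,\mathbf 1_{[a_l,b_l)},$$

which gives the representation and claim 1. The numbers $\nu_l/(b_l-a_l)$ with $a_l=A_s$ sum to $[\gamma^t_s-\gamma^t_{s-1}]_+$, where $\gamma^t_{-1}:=0$. This gives claim 2. Under A1 the function $\gamma$ is nondecreasing, which gives claim 3. □

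Up to and including Proposition 2, we assume only that

$$A_t\to\infty\qquad\text{and}\qquad\varepsilon_t\to0.\tag{10}$$

### 3.1 Feasibility in the limit

We remove the drift caused by infeasibility by setting $w(\tau):=u(\tau)-\tau v$. Since $d(\tau)\in H$, (3) shows that $w'=d-v$ satisfies $v^Tw'\ge0$. By (5) and (8a),

$$f(x(\tau))-f^*\le-w(\tau)^Tw'(\tau)-\tau\,v^Tw'(\tau)+\varepsilon(\tau).$$

Write $E(a,b):=\int_a^b\varepsilon(\tau)\,d\tau$. Integration and Jensen's inequality give

$$h(\bar x(a,b))\le v+\frac{w(b)-w(a)}{b-a},\tag{11}$$

$$(b-a)\big(f(\bar x(a,b))-f^*\big)\le\frac{\|w(a)\|^2-\|w(b)\|^2}2-\int_a^b\tau\,v^Tw'(\tau)\,d\tau+E(a,b).\tag{12}$$

For $a\le b$, let $D(a,b):=\|u(b)-u(a)\|^2-(b-a)^2\|v\|^2$. Then

$$D(a,b)=\|w(b)-w(a)\|^2+2(b-a)v^T(w(b)-w(a))\ge\|w(b)-w(a)\|^2.\tag{13}$$

Finally, let

$$R(b):=\max_{0\le\tau\le b}\|w(\tau)\|,\qquad\rho(b):=\max_{b/2\le q\le b}D(b/2,q).$$

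**Lemma 4** (growth of the dual iterates) *As $b\to\infty$, $R(b)^2=o(b)$ and $\rho(b)=o(b)$.*

*Proof* By (10) and (12),

$$b\big(f(\bar x(0,b))-f^*\big)+\tfrac12\|w(b)\|^2+\int_0^b\tau\,v^Tw'(\tau)\,d\tau\le\tfrac12\|u^0\|^2+E(0,b)=o(b).$$

The second and third terms on the left are nonnegative, and $f$ is bounded on $X$. Thus $\|w(b)\|=O(\sqrt b)$. Now (11) and Lemma 1 give $\liminf_b f(\bar x(0,b))\ge f^*$, so both of these terms are in fact $o(b)$. Hence $R(b)^2=o(b)$, and by (13),

$$\rho(b)\le4R(b)^2+2\int_{b/2}^b\tau\,v^Tw'(\tau)\,d\tau=o(b).\qquad\square$$

The square-root bound in this proof is the familiar drift estimate (cf. [11]). It controls the infeasibility (11) on long windows. Assumption 1, however, admits windows of bounded length, and these require a local estimate. For $T:=b-a$, define

$$Q(a,b):=\int_{b/2}^b\frac{\varepsilon(\tau)}{(b-\tau+T)^2}\,d\tau\ \le\ \frac1T\sup_{\tau\ge b/2}\varepsilon(\tau).\tag{14}$$

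**Proposition 1** (dual displacement over a short window) *If $0<T=b-a\le b/4$, then*

$$\frac{\|w(b)-w(a)\|^2}{T^2}\le128\,\frac{\rho(b)}{b^2}+216\,Q(a,b).\tag{15}$$

The proof uses points of the trajectory as comparison points, an idea from last-iterate analyses [15,19]. We compare with both ends of an interval.

*Proof* Let $\vartheta(\tau):=\theta(u(\tau))-\tau\|v\|^2$, and note that $d(\tau)^T(y-u(\tau))=-\frac12\frac{d}{d\tau}\|u(\tau)-y\|^2$. For $r\le q$, integrate (8b) over $[r,q]$, first with $y=u(q)$ and then with $y=u(r)$. After subtracting $(q-r)^2\|v\|^2/2$, we obtain

$$\int_r^q\big(\vartheta(q)-\vartheta(\tau)\big)d\tau-E(r,q)\ \le\ \tfrac12D(r,q)\ \le\ \int_r^q\big(\vartheta(\tau)-\vartheta(r)\big)d\tau+E(r,q).\tag{16}$$

From now on, let $q$ maximize $\vartheta$ on $[a,b]$, and put

$$\Psi(\sigma):=\int_{q-\sigma}^q\big(\vartheta(q)-\vartheta(\tau)\big)\,d\tau.$$

Since $\Psi'(\sigma)=\vartheta(q)-\vartheta(q-\sigma)$, the outer terms of (16), with $r=q-\sigma$, give $\sigma\Psi'(\sigma)-2\Psi(\sigma)\ge-2E(q-\sigma,q)$. That is,

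$$\frac{d}{d\sigma}\frac{\Psi(\sigma)}{\sigma^2}\ge-\frac{2E(q-\sigma,q)}{\sigma^3}.$$

Put $\sigma_0:=q-a+T\in[T,2T]$ and $L:=q-b/2$. As $T\le b/4$, we have $L\ge\sigma_0$ and $L\ge b/4$. Integrate from $\sigma_0$ to $L$, bound $\Psi(L)$ by the left inequality in (16), and change the order of integration:

$$\begin{aligned}\frac{\Psi(\sigma_0)}{\sigma_0^2}&\le\frac{D(b/2,q)}{2L^2}+\frac{E(b/2,q)}{L^2}+2\int_{\sigma_0}^L\frac{E(q-\sigma,q)}{\sigma^3}\,d\sigma\\&=\frac{D(b/2,q)}{2L^2}+\int_{b/2}^q\frac{\varepsilon(\tau)}{\max\{\sigma_0,q-\tau\}^2}\,d\tau.\end{aligned}$$

For $\tau\le q$, we have $b-\tau+T\le(q-\tau)+2T\le3\max\{\sigma_0,q-\tau\}$. Writing $Q=Q(a,b)$, we conclude that

$$\Psi(\sigma_0)\le4T^2\Lambda,\qquad\text{where }\Lambda:=8\rho(b)/b^2+9Q.\tag{17}$$

Let $r$ maximize $\vartheta$ on $[a-T,a]$. The integrand of $\Psi(\sigma_0)$ is at least $\vartheta(q)-\vartheta(r)$ on $[a-T,a]$, and it is nonnegative on $[a,q]$. So (17) gives $\vartheta(q)-\vartheta(r)\le4T\Lambda$. Consequently, $\vartheta-\vartheta(r)$ is at most $0$ on $[r,a]$ and at most $4T\Lambda$ on $[a,b]$. Also $E(a-T,b)\le9T^2Q$, by the definition of $Q$. The right inequality in (16), applied on $[r,a]$ and on $[r,b]$, yields

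$$D(r,a)\le18T^2Q,\qquad D(r,b)\le8T^2\Lambda+18T^2Q.$$

By (13), $\|w(b)-w(a)\|^2\le2D(r,a)+2D(r,b)\le T^2(16\Lambda+72Q)$, which is (15). □

### 3.2 Optimality in the limit

**Proposition 2** (optimality of window averages) *Let $0\le a_j<b_j$, $b_j\to\infty$, and $(1+R(b_j)^2)\,Q(a_j,b_j)\to0$. Then $\operatorname{dist}(\bar x(a_j,b_j),X^*)\to0$. The condition on $Q$ holds whenever $\{b_jQ(a_j,b_j)\}$ is bounded.*

*Proof* We drop the index $j$, and put $T:=b-a$ and $S:=\|w(b)-w(a)\|/T$. If $T\le b/4$, then (15) bounds $S^2$. Otherwise $S\le8R(b)/b$. In both cases Lemma 4 gives $(1+R(b)^2)S^2\to0$.

By (11), $\limsup h(\bar x(a,b))\le v$. By (12),

$$f(\bar x(a,b))-f^*\le R(b)S+\frac{E(a,b)}T\le R(b)S+\sup_{\tau\ge b/2}\varepsilon(\tau)+\frac{2E(0,b)}b\to0,$$

where the second inequality is seen by treating $a\ge b/2$ and $a<b/2$ separately. Lemma 1 proves the first claim, and Lemma 4 the second. □

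**Theorem 1** (optimality of $\bar x^t$ without a constraint qualification) *Consider any program (1), feasible or not, and any run of (6). Suppose that Assumption 1 holds, together with one of the following conditions:*

*(a) $\sup_t(\alpha_t+\delta_t)A_{t+1}<\infty$, as is the case if $\alpha_t+\delta_t=O(t^{-1/2})$;*

*(b) $\{u^t\}$ is bounded, $u^{t+1}-u^t\to0$, and $\delta_t\to0$.*

*Then*

$$\operatorname{dist}(\bar x^t,X^*)\to0.$$

*In case (b) the program is feasible, and if $\{u^t\}$ converges, then its limit maximizes $\theta$ on $\mathbb R^m_+$.*

*Proof* By Remark 1 and (7), (10) holds in both cases. Fix $\eta>0$, and consider windows with $b-a\ge\eta$.

In case (a) there is a $C$ such that $\varepsilon(\tau)\le C/\tau$ for all $\tau>0$. By (14), $bQ(a,b)\le2C/\eta$. In case (b), Lemma 4 and the boundedness of $u$ force $v=0$. The program is then feasible and $R$ is bounded, and (14) shows that $Q(a,b)\to0$ as $b\to\infty$, uniformly over these windows. In either case, Proposition 2 provides an $N$ such that

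$$\operatorname{dist}(\bar x(a,b),X^*)\le\eta\qquad\text{whenever } b-a\ge\eta\text{ and }b>A_N.$$

Let $t\ge N$, and decompose $\bar x^t$ as in Lemma 3. The windows shorter than $\eta$ have total weight at most $\eta\Gamma$. Those with $b_l\le A_N$ have total weight at most $\sum_{s<N}\mu^t_s$. Since $\operatorname{dist}(\cdot,X^*)$ is convex,

$$\operatorname{dist}(\bar x^t,X^*)\le\eta+\Big(\eta\Gamma+\sum_{s<N}\mu^t_s\Big)\operatorname{diam}X.$$

Letting $t\to\infty$ and then $\eta\to0$ proves the convergence.

Suppose finally that $u^t\to u^\infty$ in case (b). Averaging (8a) over $[0,b]$ gives $\limsup_bf(\bar x(0,b))\le\theta(u^\infty)$. By (11) and Lemma 1, $\theta(u^\infty)\ge f^*$, so $u^\infty$ is optimal by (5). □

An exact run with convergent dual iterates satisfies (b). Hence Theorem 1 contains [7, Theorem 1].

**Corollary 1** (arbitrary divergent series step lengths) *Let $\alpha_t\to0$, $A_t\to\infty$ and $\delta_t\to0$. Then $\operatorname{dist}(\bar x^t,X^*)\to0$ in each of the following cases:*

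1. *the program is arbitrary, and $\mu^t_s=\alpha_s/A_t$;*
2. *the program satisfies Slater's condition, and Assumption 1 holds.*

*Proof* In the first case $\bar x^t=\bar x(0,A_t)$, and $A_tQ(0,A_t)\to0$ by (14). Proposition 2 applies.

In the second case the dual iterates are bounded, by a standard argument (cf. [10]). A Slater point $\hat x$ gives $\theta(u)\le f(\hat x)-\chi\|u\|$ on $\mathbb R^m_+$ for some $\chi>0$. By (8a), the derivative of $\|u(\tau)\|^2$ is then negative whenever $\|u(\tau)\|$ exceeds a fixed constant. So condition (b) holds. □

## 4 Necessary conditions for primal convergence

In this section all runs are exact, and

$$\alpha_0\ge\alpha_1\ge\cdots,\qquad\alpha_t\to0,\qquad A_t\to\infty.\tag{18}$$

### 4.1 A family of counterexamples

The construction rests on the following mechanism. One multiplier oscillates with an amplitude of the order of the step length. This lowers the dual value and lets a second multiplier overshoot its resting value $Z$, where $Z^2$ is a small multiple of $A_t$. When the oscillation stops, the second multiplier returns with speed $1/Z$. Throughout the return, the subproblem solutions are almost feasible but far from optimal.

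**Proposition 3** (windows on which convergence fails) *Assume (18). Let $p_j<q_j<r_j$ be indices with $p_j\to\infty$, put $T_j:=A_{r_j}-A_{q_j}$, and suppose that*

$$\alpha_{p_j}\le2\alpha_{q_j},\qquad\frac{T_j}{A_{q_j}-A_{p_j}}\to0,\qquad\frac{T_j}{\alpha_{q_j}A_{q_j}}\to0.\tag{19}$$

*Then there are a feasible program (1), with $n=5$, $m=4$ and linear $f$ and $h$, and a point $u^0$, with the following properties. Every subproblem in the exact run from $u^0$ has a unique solution, and $\operatorname{dist}(\bar x^t,X^*)\not\to0$ for all weights that satisfy W1 and*

$$\liminf_{j\to\infty}\sum_{s=q_j}^{r_j-1}\mu^{r_j}_s>0.$$

*Proof* We prescribe the dual trajectory and then fit a program to it, in the manner of convex interpolation [18]. The first three dual coordinates, $\tilde u^s=(y^s,z^s,\zeta^s)$, are constructed in stages $k=1,2,\dots$. Stage $k$ consists of the iterations $t_k\le s<t_{k+1}$.

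*Step 1: parameters.* Let $t_1:=0$, $Z_0:=0$, $\sigma_0:=1$ and $\tilde u^0:=(1,0,0)$. Suppose that the trajectory is defined up to $t_k$, with $y^{t_k}=1$ and $z^{t_k}=Z_{k-1}$. Take a triple $(p,q,r)=(p_j,q_j,r_j)$, and write $A=A_q$ and $T=T_j$. Let $t_{k+1}$ be the least index with $A_{t_{k+1}}\ge2A$, and put

$$\sigma_k:=\frac{2^{-k}}{\sqrt A},\qquad Z_k:=\frac{\sigma_{k-1}\sigma_kA}8,\qquad\lambda_k:=\frac{Z_k+T/Z_k-Z_{k-1}}{A-A_{t_k}},\qquad\eta_k:=\alpha_p,$$

and $\zeta^{t_{k+1}}:=\zeta^{t_k}+\sigma_k(A_{t_{k+1}}-A_{t_k})$. We choose $j$ so large that

$$t_k<p,\qquad p+2\le q,\qquad r<t_{k+1},\tag{20a}$$

$$\sigma_k\le\sigma_{k-1}/4,\qquad0<\lambda_k\le\sigma_{k-1}\sigma_k/4,\qquad Z_k\ge1+\max_{s\le t_k}z^s,\tag{20b}$$

$$\lambda_k(A-A_p)\ge T/Z_k,\qquad2T/Z_k^2\le\eta_k\le4^{-k}/8,\tag{20c}$$

$$\lambda_kZ_k\le4^{-k},\qquad\sigma_k\zeta^{t_{k+1}}\le3\cdot4^{-k}.\tag{20d}$$

To see that this is possible, let $j\to\infty$ with $k$ fixed. We have $Z_k=c\sqrt A$, where $c=2^{-k-3}\sigma_{k-1}$ is fixed, and $T=o(\alpha_qA)=o(A)$. Therefore

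$$\frac{\lambda_k}{\sigma_{k-1}\sigma_k}\to\frac18,\qquad\lambda_kZ_k\to c^2,\qquad\sigma_k\zeta^{t_{k+1}}\to2\cdot4^{-k}.$$

Moreover, $\alpha_p\le2\alpha_q\le2T$ gives $q-p\ge(A-A_p)/(2T)\to\infty$. These facts, with (18) and (19), yield (20).

*Step 2: the trajectory.* Let $y^s:=1+(-1)^s\eta_k$ for $p<s<q$, and $y^s:=1$ for the other $s\in[t_k,t_{k+1}]$. During stage $k$, let $\tilde u^{s+1}=\tilde u^s+\alpha_sg^s$, where

$$g^s_1:=\frac{y^{s+1}-y^s}{\alpha_s},\qquad g^s_2:=\begin{cases}\lambda_k,&t_k\le s<q,\\-1/Z_k,&q\le s<r,\\0,&r\le s<t_{k+1},\end{cases}\qquad g^s_3:=\sigma_k.$$

Thus $z^s$ rises from $Z_{k-1}$ to $z^q=Z_k+T/Z_k$, falls to $z^r=Z_k$, and stays there. By (20c), $z^p\le Z_k$. All coordinates remain nonnegative.

Define

$$\pi_k(y):=\max\{|y-1|,\ 4|y-1|-3\eta_k\},\qquad\omega_k(y,z):=\min\{\lambda_k(z-Z_k)-\pi_k(y),\ 1-z/Z_k\}.$$

The function $\omega_k$ is concave and nonpositive. We check that $(g^s_1,g^s_2)$ is a supergradient of $\omega_k$ at $(y^s,z^s)$ throughout stage $k$.

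- For $t_k\le s\le p$, we have $y^s=1$ and $z^s\le Z_k$, so the first term attains the minimum. Also $|g^s_1|\le1$ and $\partial\pi_k(1)=[-1,1]$.
- For $p<s<q$, the first term minus the second equals $(\lambda_k+1/Z_k)(z^s-Z_k)-\eta_k\le2T/Z_k^2-\eta_k\le0$. Since $\eta_k/\alpha_s\in[1,2]$, the number $-g^s_1$ has the sign of $y^s-1$ and modulus in $[1,4]$. It therefore belongs to $\partial\pi_k(y^s)$.
- For $q\le s<r$, we have $y^s=1$ and $z^s\ge Z_k$, so the second term attains the minimum. Its gradient is $(0,-1/Z_k)$.
- For $r\le s<t_{k+1}$, the point $(y^s,z^s)=(1,Z_k)$ maximizes $\omega_k$.

*Step 3: compatibility of the stages.* Let

$$C_k:=\sum_{i\ge k}\big[(\sigma_i-\sigma_{i+1})\zeta^{t_{i+1}}+\lambda_{i+1}(Z_{i+1}-Z_i)\big],\qquad\Theta_k(y,z,\zeta):=\omega_k(y,z)+\sigma_k\zeta-C_k.$$

By (20d), the series converges and $C_k\to0$. Bounding $\omega_{k+1}$ by its first term gives $\Theta_k(\tilde u^s)-\Theta_{k+1}(\tilde u^s)\ge M$, where

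$$M:=(\sigma_k-\sigma_{k+1})(\zeta^s-\zeta^{t_{k+1}})+\omega_k(y^s,z^s)+\pi_{k+1}(y^s)-\lambda_{k+1}(z^s-Z_k).$$

Equality holds if $z^s\le Z_{k+1}$. Since $\eta_{k+1}\le\eta_k$, we also have $0\le\pi_{k+1}-\pi_k\le3\eta_k$.

Let $s\ge t_{k+1}$. By (20b), $0\le z^s-Z_k\le\frac14\sigma_k(\zeta^s-\zeta^{t_{k+1}})$. Since $Z_k\ge1$, we have $\omega_k(y^s,z^s)\ge-\pi_k(y^s)-(z^s-Z_k)$. Hence

$$M\ge\tfrac34\sigma_k(\zeta^s-\zeta^{t_{k+1}})-2(z^s-Z_k)\ge0.$$

Let $s<t_{k+1}$. By (20b), $z^s\le Z_{k+1}$, $\ Z_k-z^s\le\zeta^{t_{k+1}}-\zeta^s$, and $\lambda_{k+1}\le\sigma_k/4$. Hence

$$\Theta_k(\tilde u^s)-\Theta_{k+1}(\tilde u^s)=M\le-\tfrac12\sigma_k(\zeta^{t_{k+1}}-\zeta^s)+\omega_k(y^s,z^s)+\pi_{k+1}(y^s).$$

If $y^s=1$, the right-hand side is nonpositive. Otherwise $s<q$, where $q$, $A$ and $T$ refer to stage $k$. The first term is then at most $-\sigma_k^2A/2=-4^{-k}/2$. The other two sum to at most $\lambda_kT/Z_k+3\eta_k\le4\eta_k\le4^{-k}/2$. So $M\le0$ in this case too.

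Chaining these inequalities shows that, for $s$ in stage $k$,

$$\Theta_k(\tilde u^s)=\min_i\Theta_i(\tilde u^s).$$

For such $s$, put $\varphi_s:=\Theta_k(\tilde u^s)-(g^s)^T\tilde u^s$. By Step 2, the affine function $\tilde u\mapsto\varphi_s+(g^s)^T\tilde u$ majorizes $\Theta_k$. Consequently,

$$\varphi_{s'}+(g^{s'})^T\tilde u^s\ge\varphi_s+(g^s)^T\tilde u^s\qquad\text{for all }s,s'.\tag{21}$$

Evaluating the majorant at $(1,0,0)$ gives

$$\varphi_s+g^s_1\ge-\lambda_kZ_k-C_k.\tag{22}$$

Within stage $k$, the values of $\varphi_s$ are

$$\varphi_s=\begin{cases}-\lambda_kZ_k-\pi_k(y^s)-g^s_1y^s-C_k,&s<q,\\1-C_k,&q\le s<r,\\-C_k,&s\ge r.\end{cases}\tag{23}$$

In particular, $\{(\varphi_s,g^s)\}$ is bounded.

*Step 4: the program.* A fourth coordinate removes all ties. Let $\xi^0:=0$ and $\xi^{s+1}:=\xi^s+\alpha_se^{-\xi^s}$. This sequence is strictly increasing, and it is unbounded because $A_t\to\infty$. Put

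$$u^s:=(\tilde u^s,\xi^s)\in\mathbb R^4_+,\qquad x^s:=\big(\varphi_s-(1+\xi^s)e^{-\xi^s},\ g^s,\ e^{-\xi^s}\big)\in\mathbb R^5.$$

Let $X$ be the closed convex hull of the bounded set $\{x^s\}$. For $x=(x_0,\dots,x_4)$, let $f(x):=x_0$ and $h(x):=(x_1,\dots,x_4)$. Then $u^{s+1}=u^s+\alpha_sh(x^s)$. By (21),

$$f(x^{s'})+(u^s)^Th(x^{s'})-f(x^s)-(u^s)^Th(x^s)\ge e^{-\xi^s}-(1+\xi^{s'}-\xi^s)e^{-\xi^{s'}}.$$

The right-hand side is positive for $s'\ne s$, and it tends to $e^{-\xi^s}$ as $s'\to\infty$. Its infimum over $s'\ne s$ is thus positive. So $x^s$ is the unique solution of the subproblem at $u^s$, and we have constructed the exact run from $u^0$.

By (23), the points $x^r$, one from each stage, tend to $0$. Hence $0\in X$, the program is feasible, and $f^*\le0$. The linear function $\ell:=f+h_1$ is therefore nonpositive on $X^*$.

On the other hand, $\liminf_s\ell(x^s)\ge0$ by (22). By (23), $\ell(x^s)\to1$ along the iterations $q\le s<r$ of the stages. For weights as in the statement, it follows that $\liminf_k\ell(\bar x^r)>0$, where $r$ is the index chosen in stage $k$. Thus $\operatorname{dist}(\bar x^t,X^*)\not\to0$. □

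### 4.2 The admissible step lengths

Consider the weights

$$\mu^t_s:=\frac{\alpha_se^{A_{s+1}}}{N_t},\qquad N_t:=\sum_{i=0}^{t-1}\alpha_ie^{A_{i+1}}.\tag{24}$$

**Theorem 2** (sharpness of the step length condition) *Assume (18). Then the weights (24) satisfy A1–A3, and the following statements are equivalent.*

1. *$\alpha_t=O(t^{-1/2})$.*
2. *$\operatorname{dist}(\bar x^t,X^*)\to0$ for every program (1), every exact run, and all weights satisfying Assumption 1.*
3. *$\operatorname{dist}(\bar x^t,X^*)\to0$ for every feasible program (1) with $m=4$, every exact run, and the weights (24).*

*Proof* Comparison with $\int_0^{A_t}e^\tau d\tau$ gives $e^{A_t}-1\le N_t\le e^{\alpha_0}(e^{A_t}-1)$. Thus $\gamma^t_s=e^{A_{s+1}}/N_t$ increases with $s$, $\gamma^t_0\to0$, and $\gamma^t_{t-1}\le\Gamma:=(1-e^{-\alpha_0})^{-1}$. Moreover,

$$\gamma^t_s-\gamma^t_{s-1}\le\Gamma\alpha_se^{A_{s+1}-A_t},$$

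which tends to zero uniformly in $s<t$, by (18). This proves A1–A3, so statement 2 implies statement 3. By Theorem 1(a), statement 1 implies statement 2.

Suppose that statement 1 fails. Then $\alpha_tA_t\ge t\alpha_t^2$ is unbounded. Choose $q_j\to\infty$ such that $\alpha_{q_j}A_{q_j}\to\infty$ and $\alpha_sA_s\le\alpha_{q_j}A_{q_j}$ for all $s\le q_j$. Let $p_j$ and $r_j$ be the least indices with $A_{p_j}\ge A_{q_j}/2$ and $A_{r_j}\ge A_{q_j}+1$. Then

$$\alpha_{p_j}\le\frac{\alpha_{q_j}A_{q_j}}{A_{p_j}}\le2\alpha_{q_j},\qquad A_{q_j}-A_{p_j}\ge\frac{A_{q_j}}2-\alpha_0,\qquad1\le T_j\le1+\alpha_0.$$

After finitely many $j$ are discarded, these triples satisfy the hypotheses of Proposition 3. Furthermore,

$$\sum_{s=q_j}^{r_j-1}\mu^{r_j}_s\ge\frac{e^{A_{r_j}}-e^{A_{q_j}}}{N_{r_j}}\ge e^{-\alpha_0}(1-e^{-1}).$$

Hence statement 3 fails. □

### 4.3 The admissible convexity weights for power step lengths

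We now fix

$$\alpha_t:=\alpha_0(1+ct)^{-\kappa},\qquad\alpha_0>0,\quad c>0,\quad0<\kappa\le1.\tag{25}$$

The case $\kappa=1$ is the harmonic series of [7]. The next theorem assumes neither A2, A3 nor W2.

**Theorem 3** (characterization of the weights) *Let the step lengths be given by (25), and let the weights satisfy A1. Then $\operatorname{dist}(\bar x^t,X^*)\to0$ for every program (1) and every exact run if and only if*

$$\sum_{s\ge t-n_t}\mu^t_s\to0\quad\text{for every sequence of integers }n_t\ge0\text{ with }n_t/A_t\to0.\tag{26}$$

*If (26) fails, then convergence fails on a feasible program with $m=4$.*

*Proof* Assume (26), and fix $\eta>0$. We first show that $A_tQ(A_s,A_t)$ is bounded over all $t\ge2$ and $s\ge0$ with $t-s\ge\eta A_t$. The length of such a window is $T\ge\eta\alpha_tA_t$. Put $t':=\lceil t/2\rceil$, so that $\alpha_{t'}\le2\alpha_t$.

By (7), the times $\tau\ge A_{t'}$ contribute at most $4G^2\alpha_t/T\le4G^2/(\eta A_t)$ to the integral (14). The remaining times contribute at most

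$$\frac{\bar\varepsilon_t}{A_t-A_{t'}}\le\frac{\bar\varepsilon_t}{\lfloor t/2\rfloor\alpha_t},\qquad\text{where }\bar\varepsilon_t:=\sup_{\tau\ge A_t/2}\varepsilon(\tau).$$

If $\kappa<1$, this is $O(1/A_t)$ because $A_t=O(t\alpha_t)$. If $\kappa=1$, then $t\alpha_t\to\alpha_0/c$, and $\bar\varepsilon_t=O(1/A_t)$ because $\{\alpha_iA_{i+1}\}$ is bounded. This proves the bound.

By Proposition 2,

$$\max\{\operatorname{dist}(\bar x(A_s,A_t),X^*)\mid0\le s\le t-\eta A_t\}\to0\qquad\text{as }t\to\infty.$$

As this holds for every $\eta>0$, it also holds with $\eta$ replaced by some positive sequence $\eta_t$ that tends to zero slowly enough. Put $n_t:=\lfloor\eta_tA_t\rfloor$. By Lemma 3, $\bar x^t$ is a convex combination of averages $\bar x(A_s,A_t)$. Those with $t-s>n_t$ approach $X^*$ uniformly. The others have total weight at most $\sum_{s\ge t-n_t}\mu^t_s$, which tends to zero. Hence $\operatorname{dist}(\bar x^t,X^*)\to0$.

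Conversely, suppose that (26) fails. Then there are $n_t=o(A_t)$ and $r_j\to\infty$ such that the sums in (26), at $t=r_j$, are bounded away from zero. In particular, $n_{r_j}\ge1$. Put $q_j:=r_j-n_{r_j}$ and $p_j:=\lceil q_j/2\rceil$. Since $A_t\le\alpha_0t$, we have $q_j/r_j\to1$. Moreover,

$$\alpha_{p_j}\le2\alpha_{q_j},\qquad T_j\le n_{r_j}\alpha_{q_j},\qquad A_{q_j}-A_{p_j}\ge\lfloor q_j/2\rfloor\alpha_{q_j},\qquad A_{q_j}/A_{r_j}\to1.$$

These relations give (19). Condition W1 holds because A1 implies $\gamma^t_s(A_t-A_s)\le1$. Proposition 3 completes the proof. □

**Corollary 2** (three averaging rules) *Consider exact runs with the step lengths (25).*

1. *The $s^k$-rule of [7], in which $\mu^t_s$ is proportional to $(s+1)^k$, yields convergence on every program, for all $k\ge0$ and $\kappa\in(0,1]$.*
2. *The mean of the last $L_t$ subproblem solutions, $1\le L_t\le t$, yields convergence on every program if and only if $\liminf_tL_t/A_t>0$.*
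3. *For $0<\beta\le1$, the recursion $\bar x^t=(1-t^{-\beta})\bar x^{t-1}+t^{-\beta}x^{t-1}$ yields convergence on every program if and only if $\beta+\kappa\ge1$.*

*Proof* In each case $\mu^t_s$ is nondecreasing in $s$, so A1 holds. For the third rule this follows from $\mu^t_s/\mu^t_{s-1}=s^\beta/((s+1)^\beta-1)\ge1$.

Consider the total weight of the last $n\le t$ subproblem solutions. For the first rule it is at most $(k+1)n/t$, and $A_t=O(t)$. For the second it equals $\min\{1,n/L_t\}$. For the third it equals $1-\prod_{i=t-n+1}^t(1-i^{-\beta})$, which is at least $1-\exp(-nt^{-\beta})$ and at most $n\mu^t_{t-1}=nt^{-\beta}$. In that case (26) is equivalent to $A_t=O(t^\beta)$, that is, to $\beta+\kappa\ge1$. All three claims now follow from Theorem 3. □

For harmonic step lengths, an average over the last $\lceil\log(t+1)\rceil$ iterations therefore succeeds on every program, whereas an average over $o(\log t)$ iterations can fail. The third rule is the averaging recursion of the volume algorithm [3], with a diminishing parameter.

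### 4.4 Connection with previous results

Table 1 compares the results above with the closest earlier ones. In every row, $X$ is compact and convex.

**Table 1** Ergodic convergence in dual subgradient methods

| Result | Program | Step lengths or dual iterates | Weights | Set approached |
|---|---|---|---|---|
| [16] | Linear, feasible | $\{u^t\}$ converges | A1–A3 | $X^*$ |
| [7, Theorem 1] | Slater | $\{u^t\}$ converges | A1–A3 | $X^*$ |
| [7, Theorem 2] | Slater | Harmonic series | $s^k$-rule | $X^*$ |
| [13] | Possibly infeasible | See [13] | See [13] | Least infeasibility; $X^*$ if linear |
| Theorem 1(a) | Any | $\alpha_t=O(t^{-1/2})$ | W1, W2 | $X^*$ |
| Corollary 1 | Any | Divergent series | $\alpha_s/A_t$ | $X^*$ |
| Theorem 3 | Any | (25) | A1 and (26) | $X^*$ |

Theorem 1 contains the first theorem of [7], and Corollary 2 extends the primal conclusion of the second. For the method (6), our results carry the minimization of the objective, obtained in [13] for infeasible linear programs, over to all convex programs of the form (1). The algorithm in [13] also permits conditional subgradients, which we have not treated.

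Corollary 1 and Theorem 2 together identify the role of Slater's condition. Under (18) and Assumption 1, it guarantees convergence for all step lengths. It can be dropped from this statement exactly when $\alpha_t=O(t^{-1/2})$.

## 5 Conclusions and future research

For convex programs over a compact convex set, step lengths $O(t^{-1/2})$ and weights satisfying Assumption 1 yield ergodic primal convergence without any constraint qualification or feasibility assumption. Among nonincreasing divergent series step lengths, this condition cannot be weakened. For power step lengths and weights satisfying A1, the number of iterations over which one must average is of the order of the sum of the step lengths.

Our necessity results do not cover nonmonotone step lengths, and Theorem 3 does not cover weights that violate A1. The set $X$ in Proposition 3 is tailored to the step lengths, so the threshold may be different for structured classes, such as semialgebraic programs. It also remains to find the sharp step length condition for programs that have a Lagrange multiplier but no Slater point.

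## References

1. Andrews, R., Carpentier, J., Taylor, A.: Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428 (2025)
2. Anstreicher, K.M., Wolsey, L.A.: Two "well-known" properties of subgradient optimization. Math. Program. **120**, 213–220 (2009)
3. Barahona, F., Anbil, R.: The volume algorithm: producing primal solutions with a subgradient method. Math. Program. **87**, 385–399 (2000)
4. Bolte, J., Pauwels, E., Ríos-Zertuche, R.: Long term dynamics of the subgradient method for Lipschitz path differentiable functions. arXiv:2006.00098 (2020)
5. Chiche, A., Gilbert, J.C.: How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. J. Convex Anal. **23**, 425–459 (2016)
6. Dai, Y.-H., Zhang, L.: The augmented Lagrangian method can approximately solve convex optimization with least constraint violation. arXiv:2111.06194 (2021)
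7. Gustavsson, E., Patriksson, M., Strömberg, A.-B.: Primal convergence from dual subgradient methods for convex optimization. Math. Program. **150**, 365–390 (2015)
8. Larsson, T., Liu, Z.: A Lagrangean relaxation scheme for structured linear programs with application to multicommodity network flows. Optimization **40**, 247–284 (1997)
9. Larsson, T., Patriksson, M., Strömberg, A.-B.: Ergodic, primal convergence in dual subgradient schemes for convex programming. Math. Program. **86**, 283–312 (1999)
10. Nedić, A., Ozdaglar, A.: Approximate primal solutions and rate analysis for dual subgradient methods. SIAM J. Optim. **19**, 1757–1780 (2009)
11. Neely, M.J.: Stochastic Network Optimization with Application to Communication and Queueing Systems. Morgan & Claypool (2010)
12. Neely, M.J.: A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs. arXiv:1412.0791 (2014)
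13. Önnheim, M., Gustavsson, E., Strömberg, A.-B., Patriksson, M., Larsson, T.: Ergodic, primal convergence in dual subgradient schemes for convex programming, II: the case of inconsistent primal problems. Math. Program. **163**, 57–84 (2017)
14. Sakabe, K.: Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space. arXiv:2602.08618 (2026)
15. Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: Proceedings of the 30th International Conference on Machine Learning, pp. 71–79 (2013)
16. Sherali, H.D., Choi, G.: Recovery of primal solutions when using subgradient optimization methods to solve Lagrangian duals of linear programs. Oper. Res. Lett. **19**, 105–113 (1996)
17. Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer, Berlin (1985)
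18. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
19. Zamani, M., Glineur, F.: Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134 (2023)
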